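\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Srms}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\kst}{\mathsf k}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Volterra Limit for Mamba-3 at Every Memory Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chang} prove that a continuous-depth surrogate of one Mamba-3 head converges to a causal Volterra equation that does not contain the trapezoidal parameter $\lambda$. Their theorem needs gradual decay and rotation, smooth inputs, and gates frozen over depth. Yet the heads in which they find $\lambda$ to matter forget within two tokens, rotate fast and see rough inputs. We prove a theorem that allows all three features. It adds a local corrector to the Volterra integral and applies to coupled multi-input, multi-output heads whose gates follow the token states. On a uniform grid, the corrected equation tracks token $i$ with error $O(1/i+\rho/\sqrt i)$, where $\rho$ measures the roughness of a locally stationary input. The constant does not depend on the sequence length, the memory horizons or the base rotation angles, and both terms are attained. The earlier theorem is a special case. As the sequence grows, each mode of the state has one of four limits, and only one of them is a Volterra integral. For smooth inputs, the past-token role of $\lambda$ disappears at every horizon, while its current-token role survives as a skip term. For rough inputs, a single short-horizon head rules out any closed equation for the law of a fixed number of adjacent tokens.
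\end{abstract}

\section{Introduction}\label{sec:intro}

A selective state space model (SSM) stores what it has read in a recurrent state, and each of its heads forgets at its own rate \citep{gudao}. In Mamba-3, a learned parameter $\lambda$ divides each step between the previous and the current token \citep{lahoti}. \citet[Theorem~1]{chang} prove that on a dense token grid, a surrogate of one head follows a Volterra equation in which $\lambda$ does not appear. They assume that decay and rotation accumulate gradually (A1), that the inputs are smooth (A2), and that the gates are frozen over depth. They then find that trained models depend on $\lambda$ mainly through heads with memory horizons below two tokens. These heads violate (A1) and (A2), and no context length restores (A1). What equation do such heads follow, alone or coupled to heads with long memory?

We answer with one equation that is accurate at all horizons at once. Section~\ref{sec:setup} writes a layer as a family of complex modes. Each mode has a step scale $\tau\in(0,1]$ and a base rotation angle, and neither has to shrink with the sequence length $T$. Section~\ref{sec:limit} adds a local corrector to the Volterra integral. The corrector is the stationary state of the discrete recurrence minus the stationary state of its continuous version. Theorem~\ref{thm:main} bounds the error at token $i$ of a uniform grid by $K(1/i+\rho/\sqrt i)$ in root mean square, where $\rho=0$ for smooth inputs. The modes need no separation of scales, and their step sizes, decays, angles and rules may depend on the evolving token states. The theorem also admits the frozen heads and arbitrary meshes of \citet{chang}, and for them it returns the earlier bound.

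The corrected equation shows where the rule acts (Section~\ref{sec:rule}). A change of the current-token weight moves the solution by $O(\tau)$, and a change of the past-token weights moves it by $O(\rho)$. Short memory and rough inputs thus expose different parts of $\lambda$. Single-head examples attain both orders, as well as both terms of the rate in Theorem~\ref{thm:main}.

\section{The rule in a single mode}\label{sec:setup}

This section reduces a Mamba-3 layer to scalar recurrences. We identify each rotation plane of the state with $\C$ and call one complex coordinate of the state a \emph{mode}.

Fix a mesh $0=s_0<\dots<s_T=1$ with steps $\delta_i=s_i-s_{i-1}$ and width $\delta_{\max}=\max_i\delta_i$. Token states lie on the sphere $\Srms=\{u\in\R^d:|u|^2=d\}$. Over depth $t\in[0,t_f]$ they follow
\begin{equation}\label{eq:tokens}
\frac{du_i}{dt}=P_{u_i}F(s_i,u_i,h_i),\qquad P_u=I-\frac{uu^\top}{d},
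\end{equation}
where $h_i\in\C^M$ lists the $M$ modes of all heads at token $i$. The readout $F$ takes values in $\R^d$. It contains the $C$ projections, skip terms, output gates and output projection, and it may contain a feed-forward term. We fix a constant $\Lambda\ge1$ and allow two kinds of modes.

A \textbf{selective mode} has a step scale $\tau\in(0,1]$ and an offset $\nu\in\C$ with $0\le\Re\nu\le\Lambda$ and $|\Im\nu|\le\pi$. It also has real maps $g,\ell,c$ and complex maps $a,v$ of $(s,u)$. Its step size and its state transition are
\[
\Delta=\tau g,\qquad \alpha=e^{-z},\qquad z=\nu+\tau a .
\]
A subscript $i$ means evaluation at $(s_i,u_i(t))$. With $k_0=b_1=0$, the mode follows
\begin{equation}\label{eq:selective}
k_i=\alpha_i(k_{i-1}+b_i),\qquad
b_i=\bigl[\ell_{i-1}\Delta_{i-1}+(1-\ell_i)\Delta_i\bigr]v_{i-1},\qquad
h_i=k_i+c_i\Delta_iv_i .
\end{equation}
Here $v$ is the state-input, $\ell$ sets the past-token weights and $c$ is the current-token weight. This split of the rule is due to \citet[Section~5]{chang}. Taking $\ell=c=\lambda$ gives the Mamba-3 recurrence
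$h_i=\alpha_ih_{i-1}+(1-\lambda_i)\Delta_i\alpha_iv_{i-1}+\lambda_i\Delta_iv_i$.

For $\nu=0$, the memory horizon has order $1/\tau$. The regime of (A1) is $\tau+|\nu|=O(1/T)$. A horizon of a few tokens corresponds to $\tau$ of order one. A small $\tau$ with an imaginary $\nu$ of order one gives a long memory with a large rotation at every step. Appendix~\ref{app:layer} shows that the released layer consists of selective modes, and that the step-size bias of a head sets $\tau$.

A \textbf{frozen mode} is a mode of the surrogate of \citet{chang}. It has a state-input map $v$, deterministic weights $\lambda_j\in[0,1]$, and deterministic numbers $0=Z_0,Z_1,\dots,Z_T\in\C$ with nondecreasing real parts. With $v_0=0$,
\begin{equation}\label{eq:frozen}
h_i=\sum_{j\le i}\delta_j\bigl[(1-\lambda_j)e^{-(Z_i-Z_{j-1})}v_{j-1}+\lambda_je^{-(Z_i-Z_j)}v_j\bigr].
\end{equation}
It comes with a $\Lambda$-Lipschitz profile $Z:[0,1]\to\C$ that vanishes at $0$ and has nondecreasing real part. We write $\varepsilon_T$ for the largest $|Z_i-Z(s_i)|$ over all frozen modes, and $\tau_*$ for the largest $\tau$ over all selective modes. An empty maximum is zero.

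\section{The continuum limit at every horizon}\label{sec:limit}

This section corrects the Volterra equation so that it stays accurate when memory is short or rotation is fast (Theorem~\ref{thm:main}). It then lists the limits of the corrected equation as $T\to\infty$ (Corollary~\ref{cor:limits}). The proofs are in Appendix~\ref{app:proofs}.

We first describe the inputs. Let $\xi=(\xi_m)_{m\in\mathbb Z}$ be independent and identically distributed, and let $L^\infty$ denote the bounded measurable functions of $\xi$. The shift $\theta$ acts by $(\theta f)(\xi)=f((\xi_{m+1})_m)$. Let $\xi^{(m)}$ be $\xi$ with $\xi_m$ replaced by an independent copy. For a fixed $p\in[2,\infty)$, the \emph{roughness} of $f$ is
\[
[f]=\sum_{m\in\mathbb Z}\|D_mf\|_p,\qquad D_mf=f(\xi)-f(\xi^{(m)}),
\]
where $\|\cdot\|_p$ is the $L^p$ norm. This is the summed dependence measure of \citet{wu}. Token $i$ will start near $\theta^iu_0(s_i)$ for a field $u_0:[0,1]\to L^\infty$.

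A deterministic field has roughness zero. Independent tokens with a common law have roughness at most $2\sqrt d$. Tokens read from a stationary, irreducible and aperiodic finite Markov chain also have finite roughness. Indeed, under coupling from the past \citep{propp}, $\xi_{-m}$ affects the present state only with exponentially small probability.

\subsection{A corrected Volterra equation}

Let $w:[0,1]\to L^\infty$ be a continuous $\R^d$-valued field and fix a selective mode. Evaluating its maps at $(s,w(s))$ gives random variables $z,\alpha,\Delta,\ell,c,v$ that depend on $s$. A bar denotes expectation. At each position, set
\[
b=\bigl[\theta^{-1}(\ell\Delta)+(1-\ell)\Delta\bigr]\theta^{-1}v,\qquad
\kst=\alpha\,(\theta^{-1}\kst+b),\qquad
\mu=\bar b/\bar z,\qquad \chi=\kst-\mu .
\]
We will assume $\Re a\ge1/\Lambda$, so that $|\alpha|\le e^{-\tau/\Lambda}$ and the second equation has a unique solution $\kst\in L^\infty$. It is the stationary state of \eqref{eq:selective} when the position is held at $s$. The number $\mu$ is the stationary state of the averaged continuous recurrence. Their difference $\chi$ is the corrector.

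Let $n(s)=1/\delta_i$ on $(s_{i-1},s_i]$ be the token density, which equals $T$ on a uniform mesh. The continuum output of the mode is
\begin{equation}\label{eq:output}
\cH[w](s)=V(s)+\chi(s)+(c\Delta v)(s),\qquad
V(s)=\int_0^s\exp\Bigl(-\int_\sigma^s n\bar z\Bigr)\,n(\sigma)\,\bar b(\sigma)\,d\sigma .
\end{equation}
For a frozen mode we set $\cH[w](s)=\int_0^se^{-(Z(s)-Z(\sigma))}\bar v(\sigma)\,d\sigma$. Collecting all modes in $\cH$ gives the corrected Volterra equation
\begin{equation}\label{eq:volterra}
\partial_tu(s,t)=P_{u(s,t)}F\bigl(s,u(s,t),\cH[u(\cdot,t)](s)\bigr),\qquad u(\cdot,0)=u_0 .
\end{equation}
Different positions interact only through the Volterra integrals, which are deterministic.

\begin{theorem}\label{thm:main}
Let $\rho\ge0$ and assume the following.

\textup{(B1)} \emph{Regular maps:} The maps $g,\ell,c,a,v$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $[0,1]\times\R^d$, with $\Re a\ge1/\Lambda$. The readout $F$ is Lipschitz on bounded sets. If $\rho>0$, the maps also have $\Lambda$-Lipschitz derivatives, and the derivative of $F$ is Lipschitz on bounded sets.

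\textup{(B2)} \emph{Locally stationary inputs:} The $u_i(0)$ and $u_0(s)$ take values in $\Srms$, and for all $s,s'$,
\[
\|u_0(s)-u_0(s')\|_\infty\le\Lambda|s-s'|,\qquad [u_0(s)]\le\rho,\qquad [u_0(s)-u_0(s')]\le\rho|s-s'| .
\]

Then \eqref{eq:volterra} has a unique solution $u\in C^1([0,t_f];C([0,1];L^\infty))$, and it takes values in $\Srms$. Let
\[
e_T(0)=\max_i\|u_i(0)-\theta^iu_0(s_i)\|_p,\qquad r_i=\delta_{\max}+\min\{\tau_*,1/i\}.
\]
For every token $i$, the solution of \eqref{eq:tokens} satisfies
\begin{equation}\label{eq:rate}
\Bigl\|\max_{t\le t_f}\bigl|u_i(t)-\theta^iu(s_i,t)\bigr|\Bigr\|_p
\le K\bigl\{e_T(0)+\varepsilon_T+r_i+\rho\sqrt{p\,r_i}\bigr\}.
\end{equation}
The constant $K$ depends only on $\Lambda,F,d,M$ and $t_f$. In particular, it does not depend on $T$, on the mesh, or on any step scale $\tau$ or offset $\nu$.
\end{theorem}

Theorem~1 of \citet{chang} is the case in which $\rho=0$ and every mode is frozen. Then $r_i=\delta_{\max}$, equation \eqref{eq:volterra} is their Volterra equation, and \eqref{eq:rate} is their bound (Appendix~\ref{app:layer}). Selective modes need none of (A1), (A2) or frozen gates. Their total decay and rotation may grow linearly in $T$. On a uniform mesh $r_i\le2/i$. With $e_T(0)=\varepsilon_T=0$, a token at a fixed fraction of the sequence therefore has error $O(1/T)$ for smooth inputs and $O(T^{-1/2})$ for rough ones, whatever the horizons.

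The equation is accurate at all horizons because two approximations complement each other. When the horizon is long, $\chi$ is small and the Volterra integral carries the output. When the horizon is short compared with $i$, the difference $V-\mu$ is small and the stationary state carries it. The proof shows that the remaining error is small as soon as either of these is.

\subsection{As the sequence grows}

Equation \eqref{eq:volterra} still contains $T$, $\tau$ and $\nu$. Letting them vary gives four limits for each mode. We write $\hat b=b/\tau$, which involves only the maps $g,\ell,v$.

\begin{corollary}\label{cor:limits}
Let $T\to\infty$ on uniform meshes under \textup{(B1)} and \textup{(B2)}, with $e_T(0)+\varepsilon_T\to0$. Keep $\Lambda$, $\rho$, $F$, $u_0$ and the maps and profiles of the frozen modes fixed. Let the maps of the selective modes converge uniformly, and let their $\tau$ and $\nu$ vary arbitrarily. After passing to a subsequence, each selective mode has one of the following types, to which we assign an output $\cH^\infty$ built from the limiting data.
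\begin{enumerate}
\item[\textup{(i)}] \emph{Short horizon:} $(\tau,\nu)$ converges and $\lim\tau>0$. Then $\cH^\infty=\kst+c\Delta v$.
\item[\textup{(ii)}] \emph{Intermediate horizon:} $\tau\to0$, $T\tau\to\infty$ and $\nu/\tau\to\hat\nu\in\C$. Then $\cH^\infty=\E\hat b/(\hat\nu+\bar a)$.
\item[\textup{(iii)}] \emph{Long horizon:} $T\tau\to\hat\tau\in(0,\infty)$ and $\nu/\tau\to\hat\nu\in\C$. Then
\[
\cH^\infty(s)=\hat\tau\int_0^s\exp\Bigl(-\hat\tau\int_\sigma^s(\hat\nu+\bar a)\Bigr)\,\E\hat b(\sigma)\,d\sigma .
\]
\item[\textup{(iv)}] \emph{Silent:} $T\tau\to0$ or $|\nu|/\tau\to\infty$. Then $\cH^\infty=0$.
\end{enumerate}
Set $\cH^\infty=\cH$ for frozen modes. Equation \eqref{eq:volterra} with $\cH^\infty$ in place of $\cH$ has a unique solution $u^\infty$. Along any such subsequence and for every $s_*\in(0,1]$,
\[
\max_{i\ge s_*T}\ \max_{t\le t_f}\ \|u_i(t)-\theta^iu^\infty(s_i,t)\|_p\longrightarrow0 .
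\]
\end{corollary}

Modes of different types may share a layer and drive one another. Type (i) includes a model with fixed weights on a growing context, which \citet[Appendix~B]{chang} show to lie outside their theorem.

\section{The rule in the limit}\label{sec:rule}

The corrected equation depends on the rule. This section measures that dependence and shows that the measurements are sharp.

\subsection{Where the rule acts}

For smooth inputs the corrector is explicit. If $\rho=0$, the solution is deterministic, $b=\Delta v$, and \eqref{eq:output} becomes
\begin{equation}\label{eq:smooth}
\cH[u](s)=\int_0^s\exp\Bigl(-\int_\sigma^snz\Bigr)(n\Delta v)(\sigma)\,d\sigma
+\Bigl(c+\frac1{e^z-1}-\frac1z\Bigr)\Delta v .
\end{equation}
The past-token rule $\ell$ has cancelled, at every horizon and every rotation angle. The current-token weight $c$ multiplies a term at the position $s$ itself, so it acts as a state-dependent skip parameter. The bracket equals $c-\frac12+\frac z{12}+O(|z|^3)$ for small $z$. For constant real $z$, it agrees with the steady-state gain that \citet{chang} compute for a head with constant parameters. Theorem~\ref{thm:main} shows that this term is the only correction needed, up to $O(r_i)$, in the nonlinear flow over depth.

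With rough inputs both roles of the rule remain, and different quantities control them.

\begin{proposition}\label{prop:rule}
Let two models satisfy \textup{(B1)} and \textup{(B2)} and differ only in the rules $(\ell,c)$ and $(\ell',c')$ of their selective modes. Their solutions of \eqref{eq:volterra} satisfy
\[
\sup_{s,t}\|u(s,t)-u'(s,t)\|_p\le K\Bigl(\max_{\mathrm{modes}}\tau\sup|c-c'|+\rho\Bigr).
\]
The term $\rho$ can be dropped if $\ell=\ell'$ in every mode.
\end{proposition}

Only a mode with a large step scale can therefore carry a large current-token change, however rough the inputs are. This is consistent with the finding of \citet{chang} that the cost of this change lies in short-horizon heads. The past-token rule can act even in modes of types (ii) and (iii). By stationarity, $\E\hat b=\E[g\,\theta^{-1}v]+\E[g\ell\,(v-\theta^{-1}v)]$, so it acts there through its correlation with the jumps of the state-input.

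\subsection{Where the bounds are attained}

The examples below use one single-input, single-output head with no skip term or output gate. The sign $\gtrsim$ hides a positive absolute constant.

\begin{proposition}\label{prop:sharp}
Take $d=3$, $p=2$, $t_f=1/10$, a uniform mesh, $e_T(0)=0$ and one selective mode with $\nu=0$. There are fixed $\Lambda$ and $F$ such that, for all $2\le i\le T$ and $\rho\in(0,1]$, each of the following occurs under \textup{(B1)} and \textup{(B2)}.
\begin{enumerate}
\item[\textup{(a)}] With $\tau=1/i$ and a constant input, two models that differ only in $\ell$ have $|u_i(t_f)-u_i'(t_f)|\gtrsim1/i$.
\item[\textup{(b)}] With $\tau=1/i$ and independent tokens of roughness at most $\rho$, the left side of \eqref{eq:rate} is $\gtrsim\rho/\sqrt i$.
\item[\textup{(c)}] With any $\tau$ and a constant input, the rules $\lambda\equiv0$ and $\lambda\equiv1$ have $|u_i(t_f)-u_i'(t_f)|\gtrsim\tau$.
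\item[\textup{(d)}] With $\tau=1$ and independent tokens of roughness at most $\rho$, two models that differ only in $\ell$ have $\|u_i(t_f)-u_i'(t_f)\|_2\gtrsim\rho$.
\end{enumerate}
\end{proposition}

By (a), no approximation that ignores $\ell$, such as \eqref{eq:smooth}, can improve on $1/i$. By (b), equation \eqref{eq:volterra} attains the second term of the rate. Parts (c) and (d) attain the two terms of Proposition~\ref{prop:rule}. Part (c) also shows that the conclusion of the earlier theorem, a limit common to all $\lambda$, can fail whenever $\tau$ stays away from zero.

Equation \eqref{eq:volterra} keeps a whole stationary process at each position. One might hope to keep only the law of one token, or of a few adjacent tokens, as mean-field equations do. Short memory makes this impossible.

\begin{proposition}\label{prop:closure}
There is a model with one selective mode and $\tau=1$ with the following property. For every $m\ge1$, two stationary inputs satisfy \textup{(B2)} and give the same law to any $m$ consecutive tokens. Yet for a bounded smooth function $y$, their values of $\E\,y(u_i(1/10))$ differ by $e^{-m}/80$ at every token $i>m$.
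\end{proposition}

\section{Related work}\label{sec:related}

The closest result is Theorem~1 of \citet{chang}. We take from their paper the flow on the sphere, the split of the rule into $\ell$ and $c$, and the plan of proving consistency and then stability. They also give an oscillating input on which $\lambda$ survives refinement. They leave state-dependent transitions and multi-input, multi-output layers open, and Theorem~\ref{thm:main} covers both. \citet{liulin} characterize the two-endpoint rules that are second-order consistent. Their analysis concerns one layer with a given forcing and steps that tend to zero, whereas our steps may have order one.

Flows of tokens over depth have been studied for attention \citep{geshkovski} and for selective SSMs \citep{vo}. \citet{castin} define mean-field masked attention by attaching a position to each token, and \citet{duerinckx} prove a quantitative mean-field limit for causal attention. In those limits a token averages over many predecessors. A short-horizon mode does not, which is the source of Proposition~\ref{prop:closure}. For one selective cell, \citet{humphries} prove a perturbation bound at every length by balancing the change in the transition against its contraction. Our stability step uses the same cancellation.

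The corrector adapts classical ideas. The sum $V+\kst-\mu$ is an additive composite expansion \citep{vandyke}, and the stationary problem plays the role of the cell problem in homogenization \citep{blp}. Locally stationary processes were introduced by \citet{dahlhaus}, and our input model follows \citet{wu} and \citet{zhouwu}. \citet{subbarao} approximates recurrences with slowly varying random coefficients by stationary ones under a fixed contraction rate. Types (i)--(iii) parallel the stationary, moderately integrated and local-to-unity regimes of autoregression \citep{phillips}. Theorem~\ref{thm:main} gives one bound across these regimes for recurrences whose coefficients evolve through their own outputs.

\section{Discussion}\label{sec:discussion}

Short memory does not prevent a continuum description of Mamba-3. It adds a local term to the Volterra equation, and for smooth inputs that term is the only place where $\lambda$ appears. The equation without $\lambda$ is what remains when all steps are small and the inputs are smooth.

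The result has limits. Depth is continuous and bounded, and the constant $K$ comes from Gr\"onwall's inequality, so we claim no numerical accuracy for a trained checkpoint. Rough inputs need summable dependence and one more derivative of the maps than smooth inputs do. We have not tested whether embedded text satisfies (B2). The base rotation angle is arbitrary, but the state-dependent part of the angle must be at most a fixed multiple of the decay. Mamba-3 enforces this through its decay floor, with a multiple that can be large. Bounds that do not depend on this multiple remain open.

\appendix
\numberwithin{equation}{section}

\section{The Mamba-3 layer in modes}\label{app:layer}

Only the values of the maps on $\Srms$ affect the flow. Bounded Lipschitz maps on $[0,1]\times\Srms$ extend to $[0,1]\times\R^d$ by McShane's formula and truncation. Maps with Lipschitz derivatives near $\Srms$ can be joined to constants by a smooth cutoff. Both operations can keep the lower bound on $\Re a$, so it is enough to check (B1) on or near $\Srms$.

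\paragraph{The earlier surrogate.} In \citet{chang}, a head has state-input $B\mathbf x^\top\in\R^{N\times P}$, cumulative decay $H_i$ and a cumulative angle $\Phi_i$ in each plane. Each pair of a plane and a column is a frozen mode with $Z_i=H_i-\mathrm i\Phi_i$. Their (A1) supplies the profile $Z$, and our $\varepsilon_T$ is at most theirs. Their (A2) gives (B1) and (B2) with $\rho=0$ and $F=S_o\mathbf h^\top C(s,u)$, where $\mathbf h$ is the real state and $S_o$ is the output projection.

\paragraph{The released layer.} We follow the description in \citet[Appendix~A]{chang}. A head has step size $\Delta=\operatorname{softplus}(x+b^\Delta)$, where $x$ is linear in $u$ and $b^\Delta$ is a bias. It has a decay rate $A\le-A_{\rm floor}<0$ and angles $-\pi\Delta\tanh\vartheta$, with $\vartheta=0$ in planes that do not rotate. Each pair of a plane and a column is a selective mode with
\[
\tau=\min\{e^{b^\Delta},1\},\qquad \nu=0,\qquad g=\Delta/\tau,\qquad a=g\,(-A+\mathrm i\pi\tanh\vartheta),\qquad \ell=c=\lambda .
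\]
For $b^\Delta\le0$ we have $g=\log(1+\tau e^x)/\tau\ge e^x/(1+e^x)$, while $g$ and its first two derivatives in $x$ are at most $e^x$. For fixed remaining weights, one $\Lambda$ therefore serves all biases below a given level.

The other maps are smooth when their normalizations use a positive stabilizing constant. The rate $A$ is Lipschitz, and it has a Lipschitz derivative except where its clamp engages, at the pre-activation $1-1/A_{\rm floor}=-9999$. Thus (B1) holds for $\rho=0$. It holds for $\rho>0$ whenever that pre-activation stays above $-9999$ on $\Srms$. A multi-input, multi-output head has a state-input of higher rank and several readouts, which changes only $v$ and $F$.

\section{Proofs}\label{app:proofs}

The letter $K$ denotes constants with the dependence stated in Theorem~\ref{thm:main}, and $O(\cdot)$ denotes an almost sure bound with such a constant. For a selective mode we write
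\[
\kappa=\tau+|\nu|,\qquad \alpha_\circ=e^{-\nu-\tau/\Lambda}.
\]
The function $e^{-z}$ and its derivatives are bounded by one on $\Re z\ge0$. Hence
\begin{equation}\label{eq:basic}
\tau\le\kappa\le K,\qquad |\alpha|,|\alpha_\circ|\le e^{-\tau/\Lambda},\qquad |\alpha-\alpha_\circ|\le K\tau,\qquad |z|\le K\kappa,\qquad |\bar z|,\ |1-\alpha_\circ|\ge\kappa/K .
\end{equation}
The bound on $\bar z$ follows from $|\bar z|\ge\max\{\tau/\Lambda,|\nu|-\Lambda\tau\}$. The last bound holds because $|\nu+\tau/\Lambda|\ge\max\{|\nu|,\tau/\Lambda\}$ and the entire function $(1-e^{-\zeta})/\zeta$ has no zero with $0\le\Re\zeta\le\Lambda+1$ and $|\Im\zeta|\le\pi$.

\subsection{Roughness and averaging}

Roughness is invariant under $\theta$ and vanishes on constants. By Fatou's lemma it is lower semicontinuous on $L^\infty$. For a Lipschitz map $\Psi$,
\[
[ff']\le\|f\|_\infty[f']+\|f'\|_\infty[f],\qquad [\Psi(f)]\le\operatorname{Lip}(\Psi)\,[f].
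\]
If $\Psi$ has a bounded Lipschitz derivative on a convex domain, we apply these rules to $\Psi(f)-\Psi(f')=\int_0^1D\Psi(f'+x(f-f'))\,dx\,(f-f')$ and obtain
\[
[\Psi(f)-\Psi(f')]\le K_\Psi\bigl([f-f']+\|f-f'\|_\infty([f]+[f'])\bigr).
\]
For $\rho>0$, let $\|f\|_X=\|f\|_\infty+[f]/\rho$. For $\rho=0$, let $X$ be the constants with their usual norm. In both cases the norm is submultiplicative and $\theta$ is an isometry. Composition with the maps of (B1) is Lipschitz on bounded subsets of $X$, with constants independent of $\rho$ and $p$. This is the only use of the derivatives in (B1).

\begin{lemma}\label{lem:conc}
Every $f\in L^\infty$ satisfies $\|f-\E f\|_p\le[f]$. For uniformly bounded complex $f_j\in L^\infty$ and summable $\omega_j\in\C$,
\[
\Bigl\|\sum_j\omega_j\theta^j(f_j-\E f_j)\Bigr\|_p\le2\sqrt p\,\Bigl(\sum_j|\omega_j|^2\Bigr)^{1/2}\sum_m\sup_j\|D_mf_j\|_p .
\]
For a family $f_0,\dots,f_T$, the last sum is at most $[f_0]+\sum_{j\ge1}[f_j-f_{j-1}]$.
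\end{lemma}

\begin{proof}
Let $\mathcal F_m=\sigma(\xi_j:j\le m)$. By martingale convergence and the zero--one law, $f-\E f$ is the sum in $L^p$ of the martingale differences
\[
d_m=\E[f\mid\mathcal F_m]-\E[f\mid\mathcal F_{m-1}]=\E[D_mf\mid\mathcal F_m].
\]
Since $\|d_m\|_p\le\|D_mf\|_p$, the first claim follows. Real martingale differences satisfy $\|\sum d_m\|_p^2\le(p-1)\sum\|d_m\|_p^2$ for $p\ge2$ \citep[Theorem~2.1]{rio}. Treating real and imaginary parts separately gives $\|f-\E f\|_p\le2\sqrt p\,(\sum_m\|D_mf\|_p^2)^{1/2}$. For $f=\sum_j\omega_j\theta^jf_j$, we have $\|D_mf\|_p\le\sum_j|\omega_j|\sup_{j'}\|D_{m-j}f_{j'}\|_p$, and Young's convolution inequality gives the second claim. The third follows by telescoping $D_mf_j$ in $j$.
\end{proof}

Errors travel along the sequence through two averaging operators. For a nonnegative sequence $f=(f_1,\dots,f_T)$, and with $\delta_{T+1}=0$, set
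\[
(\cK_\tau f)_i=\tau\sum_{j\le i}e^{-\tau(i-j)/\Lambda}f_j,\qquad
(\cK_0f)_i=\sum_{j\le T}(\delta_j+\delta_{j+1})f_j,\qquad \Sigma f=\sum_jf_j .
\]
The pointwise bound $f_j\le1/j$ alone loses a logarithm under $\cK_\tau$, so we also track running means. For a nonzero combination $W$ of the sequences $1$, $\sqrt r$ and $r$ with nonnegative coefficients, let
\[
\cN_W(f)=\max_i\frac1{W_i}\Bigl(f_i+\frac1i\sum_{j\le i}f_j\Bigr).
\]
This functional is monotone, homogeneous and subadditive in $f$, and it decreases when $W$ increases.

\begin{lemma}\label{lem:kernel}
Uniformly over $\tau\in(0,1]$ and $W$,
\[
\Sigma\cK_\tau f\le K\Sigma f,\qquad \cK_\tau f\le\tau\Sigma f,\qquad
\cN_W(\cK_\tau f)+\cN_W(\cK_0f)\le K\cN_W(f),\qquad \cN_{\sqrt r}(\sqrt f)\le2\sqrt{\cN_r(f)} .
\]
\end{lemma}

\begin{proof}
The matrix of $\cK_\tau$ is lower triangular. Its entries are at most $\tau$, and its row and column sums are at most $2\Lambda$. This gives the first two claims, and it bounds each running mean of $\cK_\tau f$ by $2\Lambda$ times that of $f$.

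Now let $\cN_W(f)=1$. The sequence $W$ is nonincreasing, and $W_j\le2W_i$ for $j\ge i/2$. In $(\cK_\tau f)_i$, the terms with $j>i/2$ thus contribute at most $4\Lambda W_i$. The others contribute at most $\tau e^{-\tau i/(2\Lambda)}\,iW_i\le2\Lambda W_i$.

For $\cK_0$, let $m=\lfloor1/\delta_{\max}\rfloor\in[1,T]$. Then $r_m\le3\delta_{\max}$, so $W_m\le3W_i$ for all $i$. The terms with $j\le m$ contribute at most $2\delta_{\max}mW_m\le2W_m$, and the others at most $2W_m$. Since $\cK_0f$ is a constant sequence, the third claim follows. The last claim is Jensen's inequality.
\end{proof}

\subsection{The corrector}

\begin{lemma}\label{lem:cell}
Fix a selective mode. Compute $z,\alpha,b,\kst,\mu,\chi$ from $(s,w)\in[0,1]\times L^\infty$, and their primed versions from $(s',w')$.

\textup{(a)} We have $\|\kst\|_\infty\le K$, $[\kst]\le K[w]$ and $|\mu|\le K\tau/\kappa$. For $1\le q\le\infty$,
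\[
\tau^{-1}\|(z,\alpha,b)-(z',\alpha',b')\|_q+\|\kst-\kst'\|_q+\frac\kappa\tau|\mu-\mu'|\le K\bigl(|s-s'|+\|w-w'\|_q\bigr).
\]

\textup{(b)} Let $\|w\|_X,\|w'\|_X\le K$ and $\beta=|s-s'|+\|w-w'\|_X$. Then the last display also holds with the norm of $X$ in place of $\|\cdot\|_q$, and
\[
\|\chi\|_p\le K(\tau+\rho\sqrt{p\tau}),\qquad \|\chi-\chi'\|_p\le K(\tau+\rho\sqrt{p\tau})\,\beta .
\]
\end{lemma}

\begin{proof}
\emph{The stationary state.} Write $\alpha=e^{-\nu}(1+\tau\tilde a)$ with $\tilde a=(e^{-\tau a}-1)/\tau$. The map $\tilde a$ is bounded and as regular as $a$, uniformly in $\tau$. The product and composition rules now give the bounds on the differences of $z,\alpha,b$, together with $\|b\|_\infty\le K\tau$ and $[\alpha]+[b]\le K\tau[w]$. The bounds on $\mu$ follow from \eqref{eq:basic} and $\mu-\mu'=\{\bar b-\bar b'-\mu'(\bar z-\bar z')\}/\bar z$.

Let $\cR f$ be the bounded solution $y$ of $y=\alpha\,\theta^{-1}y+f$. By \eqref{eq:basic}, $\|\cR f\|_q\le K\|f\|_q/\tau$. The iterates $y_{j+1}=\alpha\,\theta^{-1}y_j+f$ with $y_0=0$ are bounded by $K\|f\|_\infty/\tau$ and satisfy $[y_{j+1}]\le e^{-\tau/\Lambda}[y_j]+[\alpha]\|y_j\|_\infty+[f]$. Lower semicontinuity gives
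\[
[\cR f]\le K\bigl([f]+[w]\,\|f\|_\infty\bigr)/\tau .
\]
Under the hypothesis of (b), $\cR$ thus has norm at most $K/\tau$ on $X$ as well. All claims about $\kst$ follow from
\[
\kst=\cR(\alpha b),\qquad \kst-\kst'=\cR\bigl((\alpha-\alpha')\theta^{-1}\kst'+\alpha b-\alpha'b'\bigr).
\]

\emph{Cancellation.} We need a better bound on $\cR f$ when $f$ has a small mean. Let $Y=\sum_{j\ge0}\alpha_\circ^j\theta^{-j}f$. Then $\cR f=Y+\cR((\alpha-\alpha_\circ)\theta^{-1}Y)$, so $\|\cR f\|_p\le K\|Y\|_p$ by \eqref{eq:basic}. The sum $Y$ has deterministic weights and mean $\E f/(1-\alpha_\circ)$. Lemma~\ref{lem:conc} and \eqref{eq:basic} give
\begin{equation}\label{eq:cancel}
\|\cR f\|_p\le K\bigl(|\E f|/\kappa+\sqrt{p/\tau}\,[f]\bigr).
\end{equation}

\emph{The corrector.} We have $\chi=\cR\varphi$ with $\varphi=\alpha b+(\alpha-1)\mu$. Since $\mu$ is deterministic, the bounds above give $[\varphi]\le K\tau\rho$ and $[\varphi-\varphi']\le K\tau\rho\beta$. Since $\bar b=\mu\bar z$,
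\[
\E\varphi=\E[(\alpha-1)b]+\mu\,\E[\alpha-1+z].
\]
The four factors $\alpha-1$, $b$, $\mu$ and $\alpha-1+z$ have sizes $O(\kappa)$, $O(\tau)$, $O(\tau/\kappa)$ and $O(\kappa^2)$. They differ from their primed versions by $O(\tau\beta)$, $O(\tau\beta)$, $O(\tau\beta/\kappa)$ and $O(\kappa\tau\beta)$. The last of these holds because the derivative of $e^{-z}-1+z$ is at most $|z|$ in modulus on $\Re z\ge0$. Therefore $|\E\varphi|\le K\kappa\tau$ and $|\E(\varphi-\varphi')|\le K\kappa\tau\beta$.

Now \eqref{eq:cancel} gives the bound on $\chi$. For the difference, write
\[
\chi-\chi'=\cR(\varphi-\varphi')+\cR\bigl((\alpha-\alpha')\theta^{-1}\chi'\bigr).
\]
We bound the first term by \eqref{eq:cancel}. The second has $L^p$ norm at most $K\beta\|\chi'\|_p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Well-posedness.} For any token states and any field $w$, the outputs $h_i$ and $\cH[w]$ and the integrals $V$ are bounded in terms of $\Lambda$ and $M$. For selective modes this holds because the forcing is $O(\tau)$ and the decay per token is at least $\tau/\Lambda$. We multiply $P_uF$ by a smooth cutoff in $u$ that equals one near $\Srms$, and call the result $G$. On a ball that contains all outputs, $G$ is bounded and Lipschitz, with a Lipschitz derivative if $\rho>0$.

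The integral $V$ solves $\partial_sV=n(\bar b-\bar zV)$ with $V(0)=0$. For two fields, $V-V'$ solves the same equation with $\bar b$ replaced by $\bar b-\bar b'-(\bar z-\bar z')V'$. Together with Lemma~\ref{lem:cell}(a), this shows that $\cH$ maps continuous fields to continuous fields and that
\begin{equation}\label{eq:lipH}
\sup_s\|\cH[w](s)-\cH[w'](s)\|_q\le K\sup_s\|w(s)-w'(s)\|_q\qquad(1\le q\le\infty).
\end{equation}
Picard iteration in $C([0,1];L^\infty)$ therefore converges on $[0,t_f]$ to the unique solution of the equation with cutoff. With or without the cutoff, $|u|^2-d$ solves a linear homogeneous equation in $t$, because $\langle u,P_uF\rangle=-(|u|^2-d)\langle u,F\rangle/d$. Solutions thus stay on $\Srms$, where the cutoff has no effect. The same holds for \eqref{eq:tokens}.

The integrals in $\cH$ and the numbers $\mu$ are deterministic, so $[\cH[w](s)]\le K[w(s)]$ by Lemma~\ref{lem:cell}(a). By induction, every Picard iterate started from $u_0$ has roughness at most $\rho e^{Kt}$ at each position. Lower semicontinuity passes this bound to $u$. If $\rho=0$, then $u$ is deterministic by Lemma~\ref{lem:conc}. In all cases $\|u(s,t)\|_X\le K$, and Lemma~\ref{lem:cell}(b) applies along the solution.

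\emph{Regularity in position.} The solution need not be Lipschitz in $s$ uniformly in $T$, since each selective mode starts from zero and settles over about $1/\tau$ tokens. We bound its oscillation on the cells $I_j=[s_{j-1},s_j]$ instead. Set
\[
\beta_j(t)=\delta_j+\sup_{s,s'\in I_j}\|u(s,t)-u(s',t)\|_X,\qquad
\gamma_j(t)=\tau e^{-\tau j/\Lambda}+(\cK_\tau\beta(t))_j,
\]
with one sequence $\gamma$ for each selective mode. The $\beta_j$ are bounded and lower semicontinuous in $t$.

Fix $t$ and a selective mode. Write $V_j,\mu_j,\bar z_j,\chi_j$ for the values at $s_j$, and let $J_j=V_{j-1}-\mu_j$. On $I_j$, use the coordinate $x=(s-s_{j-1})/\delta_j\in[0,1]$. Lemma~\ref{lem:cell} gives $dV/dx=-\bar z_j(V-\mu_j)+O(\tau\beta_j)$, so
\begin{equation}\label{eq:cellV}
V(s)-\mu_j=e^{-x\bar z_j}J_j+O(\tau\beta_j)\qquad(s\in I_j).
\end{equation}
Taking $x=1$ and using $\kappa|\mu_{j+1}-\mu_j|\le K\tau\beta_{j+1}$ yields
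\[
\kappa|J_{j+1}|\le e^{-\tau/\Lambda}\kappa|J_j|+K\tau(\beta_j+\beta_{j+1}).
\]
Since $\kappa|J_1|=\kappa|\mu_1|\le K\tau$, and since $V$ and $\mu$ are bounded,
\begin{equation}\label{eq:J}
\tau|J_j|\le\kappa|J_j|\le K\gamma_j,\qquad |J_j|\le K .
\end{equation}
By \eqref{eq:cellV}, the oscillation of $V$ on $I_j$ is at most $K(\kappa|J_j|+\tau\beta_j)\le K\gamma_j$. Those of $\kst$, $\mu$ and $c\Delta v$ in $X$ are at most $K\beta_j$. The output of a frozen mode is deterministic and $K$-Lipschitz in $s$. Equation \eqref{eq:volterra} and (B2) now give
\[
\beta_j(t)\le K\delta_j+K\int_0^t\Bigl(\beta_j+\sum_{\rm modes}\gamma_j\Bigr)dt' .
\]
Both $\Sigma$ and $\cN_r$ are at most $K$ on the sequences $(\delta_j)$ and $(\tau e^{-\tau j/\Lambda})$. For the second sequence, the value and the running mean at $i$ are at most $\min\{\tau,\Lambda/i\}$. We apply $\Sigma+\cN_r$ to the last display and use Lemma~\ref{lem:kernel} and Gr\"onwall's inequality. For all $t\le t_f$,
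\begin{equation}\label{eq:reg}
\Sigma\beta+\cN_r(\beta)+\cN_r(\gamma)\le K,\qquad \gamma_j\le K\tau .
\end{equation}

\emph{Consistency of selective modes.} Fix $t$ and run \eqref{eq:selective} on the tokens $w_j=\theta^ju(s_j,t)$. Then $\alpha_j=\theta^j\alpha(s_j)$. We have $\theta^jb(s_j)-b_j=O(\tau\beta_j)$ for $j\ge2$, since the two differ only in the position used for token $j-1$. For $j=1$ this difference is $O(\tau)$. The current-token terms agree exactly, so the output error is
\[
Q_j:=\theta^j\cH[u](s_j)-h_j=V_j+\theta^j\chi_j-k_j\quad(j\ge1),\qquad Q_0:=\chi_0 .
\]
The stationary equation at $s_j$ reads $\theta^j\chi_j+\mu_j=\alpha_j(\theta^{j-1}\chi_j+\mu_j+\theta^jb(s_j))$. Hence
\[
Q_j-\alpha_jQ_{j-1}=\alpha_j\theta^{j-1}(\chi_j-\chi_{j-1})+(V_j-\mu_j)-\alpha_jJ_j+\alpha_j\bigl(\theta^jb(s_j)-b_j\bigr).
\]
Taylor's formula at $\bar z_j$ gives $|e^{-\bar z_j}-\E\alpha_j|\le K\tau^2$. With \eqref{eq:cellV} and \eqref{eq:J}, we obtain
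\begin{equation}\label{eq:Q}
Q_j=\alpha_jQ_{j-1}+\alpha_j\theta^{j-1}(\chi_j-\chi_{j-1})-(\alpha_j-\E\alpha_j)J_j+O\bigl(\tau\beta_j+\tau\gamma_j+\tau\mathbf 1_{j=1}\bigr).
\end{equation}
This recurrence is linear, and we treat its three forcing terms in turn.

By Lemma~\ref{lem:cell}(b), the initial value and the first term contribute to $\|Q_i\|_p$ at most
\[
K(\tau+\rho\sqrt{p\tau})\Bigl(e^{-\tau i/\Lambda}+\sum_{j\le i}e^{-\tau(i-j)/\Lambda}\beta_j\Bigr)
=K\bigl(1+\rho\sqrt{p/\tau}\bigr)\gamma_i\le K\bigl(\gamma_i+\rho\sqrt{p\gamma_i}\bigr).
\]
The last step uses $\gamma_i\le K\tau$. The third term contributes at most $K(\gamma+\cK_\tau\gamma)_i$.

For the second term, let $Q^\circ_j=\alpha_jQ^\circ_{j-1}+(\alpha_j-\E\alpha_j)J_j$ with $Q^\circ_0=0$. We compare it with
\[
Y_i=\sum_{j\le i}\alpha_\circ^{i-j}J_j(\alpha_j-\E\alpha_j),
\]
whose weights are deterministic. By Lemma~\ref{lem:cell}(b) and \eqref{eq:reg}, $[\alpha(0)]+\sum_j[\alpha(s_j)-\alpha(s_{j-1})]\le K\tau\rho$. By \eqref{eq:J}, $\tau^2|J_j|^2\le K\tau\gamma_j$. Lemma~\ref{lem:conc} therefore gives
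\[
\|Y_i\|_p\le K\rho\sqrt p\,\Bigl(\sum_{j\le i}e^{-2\tau(i-j)/\Lambda}\tau^2|J_j|^2\Bigr)^{1/2}\le K\rho\sqrt{p\,(\cK_\tau\gamma)_i} .
\]
Since $Q^\circ_j-Y_j=\alpha_j(Q^\circ_{j-1}-Y_{j-1})+(\alpha_j-\alpha_\circ)Y_{j-1}$, we have $|Q^\circ|\le|Y|+K\cK_\tau|Y|$ as sequences. Altogether,
\[
\|Q_i\|_p\le K(\gamma+\cK_\tau\gamma)_i+K\rho\sqrt p\,\Bigl(\sqrt\gamma+\sqrt{\cK_\tau\gamma}+\cK_\tau\sqrt{\cK_\tau\gamma}\Bigr)_i .
\]
From now on let $W_i=e_T(0)+\varepsilon_T+r_i+\rho\sqrt{p\,r_i}$. Lemma~\ref{lem:kernel} and \eqref{eq:reg} give
\begin{equation}\label{eq:consistent}
\cN_W\bigl((\|Q_i\|_p)_i\bigr)\le K .
\end{equation}

\emph{Consistency of frozen modes.} Run \eqref{eq:frozen} on the same tokens $w_j$, and again let $Q_i$ be the output error. For $j\ge2$, the mean of each endpoint value in step $j$ differs from $e^{-(Z(s_i)-Z(\sigma))}\bar v(\sigma)$ by $O(\varepsilon_T+\beta_j)$ for all $\sigma\in I_j$. Step $1$ contributes $O(\delta_1)$. Since $\Sigma\beta\le K$, we get $|\E Q_i|\le K(\varepsilon_T+\delta_{\max})$.

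The coefficient of $v_j$ in $h_i$ is deterministic and at most $\delta_j+\delta_{j+1}$ in modulus, so the squared coefficients sum to at most $4\delta_{\max}$. Also $[v(0)]+\sum_j[v(s_j)-v(s_{j-1})]\le K\rho$ by \eqref{eq:reg}. Lemma~\ref{lem:conc} gives $\|Q_i-\E Q_i\|_p\le K\rho\sqrt{p\,\delta_{\max}}$. Thus \eqref{eq:consistent} holds for frozen modes too.

\emph{Stability and convergence.} Let primes mark the quantities computed from the true tokens $u_j(t)$. In a selective mode,
\[
k_j-k_j'=\alpha_j(k_{j-1}-k'_{j-1})+(\alpha_j-\alpha'_j)k'_{j-1}+\alpha_jb_j-\alpha'_jb'_j .
\]
The forcing vanishes for $j=1$ and is $O(\tau|u_j-w_j|+\tau|u_{j-1}-w_{j-1}|)$ for $j\ge2$. Hence $|h-h'|\le K\cK_\tau|u-w|$ as sequences. In a frozen mode, $|h-h'|\le K\cK_0|u-w|$.

Let $E_i(t)=\|\max_{t'\le t}|u_i(t')-w_i(t')|\|_p$. By \eqref{eq:volterra}, $dw_i/dt=G(s_i,w_i,\theta^i\cH[u](s_i))$. We subtract \eqref{eq:tokens} and use Minkowski's inequality:
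\[
E_i(t)\le e_T(0)+K\int_0^t\Bigl(E_i+\sum_{\rm modes}\bigl((\cK E)_i+\|Q_i\|_p\bigr)\Bigr)dt',
\]
where $\cK$ is $\cK_\tau$ or $\cK_0$ according to the mode. Lemma~\ref{lem:kernel} and \eqref{eq:consistent} turn this into $\cN_W(E(t))\le K+K\int_0^t\cN_W(E)\,dt'$. By Gr\"onwall's inequality $\cN_W(E(t_f))\le K$, which implies \eqref{eq:rate}.
\end{proof}

\subsection{The four limits and the effect of the rule}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Choose a subsequence along which, in each mode, $(\tau,\nu)$ converges, $T\tau$ converges in $[0,\infty]$, and $\nu/\tau$ converges in $\C\cup\{\infty\}$. The four types exhaust the possibilities. In this proof, constants may depend on the limiting data. The operator $\cH^\infty$ is bounded and satisfies
\begin{equation}\label{eq:lipinf}
\|\cH^\infty[w](s)-\cH^\infty[w'](s)\|_q\le K\|w(s)-w'(s)\|_q+K\int_0^1\|w-w'\|_q\,d\sigma .
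\end{equation}
For type (i) this is Lemma~\ref{lem:cell}(a). For the other modes it follows from the formulas, since $\Re(\hat\nu+\bar a)\ge1/\Lambda$. Picard iteration gives $u^\infty$ as before.

Let $u$ solve \eqref{eq:volterra} at length $T$, and let $\eta_T(s)=\sup_t\|\cH[u](s)-\cH^\infty[u](s)\|_p\le K$. We claim that $\eta_T\to0$ uniformly on each $[s_*,1]$. For $s\in I_j$ with $s>0$, we have $r_j\le2/(Ts)$. Equations \eqref{eq:cellV}--\eqref{eq:reg}, Lemma~\ref{lem:cell} and the definition of $V$ give
\[
|V(s)-\mu(s)|\le\frac K{T\tau s},\qquad
|V(s)|\le K\min\Bigl\{T\tau,\frac\tau\kappa\Bigr\},\qquad
\|\chi+c\Delta v\|_p\le K(\tau+\rho\sqrt{p\tau}).
\]
In type (i), the first bound removes $V-\mu$. The state $\kst$ then converges by the formula for $\kst-\kst'$ in the proof of Lemma~\ref{lem:cell}, because $\alpha$ and $b$ converge uniformly and $\tau$ stays away from zero. In the other types $\tau\to0$, so the third bound leaves only $V$. In type (ii), the first bound replaces $V$ by $\mu=\E\hat b/(\nu/\tau+\bar a)$. In type (iii), $n\bar z=T\tau(\nu/\tau+\bar a)$ and $n\bar b=T\tau\,\E\hat b$ differ from their limiting forms by $o(1)$ uniformly. In type (iv), the second bound gives $V\to0$. This proves the claim.

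By \eqref{eq:lipinf}, the function $E(s,t)=\|u(s,t)-u^\infty(s,t)\|_p$ satisfies
\[
E(s,t)\le K\int_0^t\Bigl(E(s,t')+\int_0^1E(\sigma,t')\,d\sigma+\eta_T(s)\Bigr)dt' .
\]
We apply Gr\"onwall's inequality first to $\int_0^1E\,ds$ and then at fixed $s$. This gives $E(s,t)\le K(\eta_T(s)+\int_0^1\eta_T)$, which tends to zero uniformly on $[s_*,1]$. Theorem~\ref{thm:main} and $r_i\le2/(s_*T)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Evaluate the outputs of both models on $u$. In a selective mode,
\[
b-b'=(\theta^{-1}\psi-\psi)\,\theta^{-1}v,\qquad \psi=(\ell-\ell')\Delta .
\]
By Lemma~\ref{lem:conc}, $\|\theta^{-1}\psi-\psi\|_p\le2\|\psi-\E\psi\|_p\le2[\psi]\le K\tau\rho$. At fixed $z$, each of $\kst$, $\mu$ and $V$ is linear in $b$, with operator norm at most $K/\tau$ for $\sup_s\|\cdot\|_p$. They therefore change by at most $K\rho$, and not at all if $\ell=\ell'$. The current-token term changes by at most $\Lambda^2\tau\sup|c-c'|$. The claim follows from \eqref{eq:lipH} and Gr\"onwall's inequality.
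\end{proof}

\subsection{A head with explicit dynamics}

Write $u=\sqrt3(\cos x\cos y,\sin x\cos y,\sin y)$. We define all maps on a neighborhood of $|x|,|y|\le1/2$ and extend them smoothly. In this region $|u-u'|\ge|y-y'|$. Let $\mathbf e_3$ be the third coordinate vector and take $F=\sqrt3\,(\Re h)\,\mathbf e_3/\cos y$. Since $P_u\mathbf e_3=\cos y\,\partial_yu/\sqrt3$, equation \eqref{eq:tokens} becomes $\dot x_i=0$, $\dot y_i=\Re h_i$. With $g=a=1$ and $\nu=0$,
\begin{equation}\label{eq:example}
h_i=\tau\sum_{j<i}e^{-\tau(i-j)}(1+\ell_j-\ell_{j+1})v_j+\tau c_iv_i .
\end{equation}
Below, $v$ is real, $|v|\le1$ and $\ell,c\in[0,1]$ in the region, so $|h_i|\le3$. All tokens start at $y_i=0$ and thus stay in the region up to depth $t=1/10$. The $\xi_m$ are independent uniform signs. The constant input is $x_j=0$. The independent input is $x_j=\rho\xi_j/3$, whose roughness at $p=2$ is at most $\sqrt6\rho/3\le\rho$.

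\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take $v=1$ and $c=0$, and compare $\ell=1/2$ with $\ell'=1/2+y$. By \eqref{eq:example}, the two flows are $\dot y=f$ and $\dot y'=f+Ly'$, where
\[
f_j=\tau\sum_{m=1}^{j-1}e^{-\tau m}\le1,\qquad (Ly)_i=\tau\sum_{j<i}e^{-\tau(i-j)}(y_j-y_{j+1}).
\]
Summation by parts shows that $L$ has norm at most $2\tau$ in the maximum norm. Since $f_{j+1}-f_j=\tau e^{-\tau j}$, we have $(Lf)_i=-(i-1)\tau^2e^{-\tau i}$. At $\tau=1/i\le1/2$, its modulus is at least $\tau/(2e)$. In the series
\[
y'(t)-y(t)=\sum_{m\ge1}\frac{t^{m+1}}{(m+1)!}L^mf,
\]
the terms with $m\ge2$ sum to at most $\frac23\tau^2t^3e^{2\tau t}\le\tau^2t^3$. At $t=1/10$, we get $|y_i'-y_i|\ge t^2\tau\,(1/(4e)-\tau t)\ge t^2/(25i)$.

(b) Take $v=x$ and $\ell=c=1/2$. In \eqref{eq:volterra} we have $\bar b=0$, so $V=\mu=0$ and $\theta^i\kst=\tau\sum_{m\ge1}e^{-\tau m}x_{i-m}$, where $x_j=\rho\xi_j/3$ for all $j\in\mathbb Z$. Equation \eqref{eq:example} omits exactly the terms with $m\ge i$. At $\tau=1/i$, the error in $y_i(t)$ therefore has $L^2$ norm
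\[
\frac{t\rho}3\,\frac{\tau e^{-\tau i}}{\sqrt{1-e^{-2\tau}}}\ge\frac{t\rho}{3e\sqrt{2i}} .
\]

(c) Take $v=1$. For $\ell=c=0$ and $\ell=c=1$, the outputs \eqref{eq:example} differ by $\tau$. Hence the $y_i(t)$ differ by $t\tau$.

(d) Take $v=1$ and $c=0$, and compare $\ell=1/2$ with $\ell'=1/2+x$. The $y_i(t)$ differ by $t\sum_{j<i}e^{-(i-j)}(x_j-x_{j+1})$. The coefficient of $\xi_i$ in this expression is $-t\rho/(3e)$, and the $\xi_j$ are orthonormal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
Multiply $F$ by $x$, and take $\tau=1$, $v=x$ and $\ell=c=0$. Then $y_i(t)=t\,x_i\sum_{j<i}e^{-(i-j)}x_j$. Consider the two inputs $x_j=(\xi_j\pm\xi_{j-m})/4$. Each token depends on two signs, so (B2) holds. Any $m$ consecutive tokens use disjoint pairs of signs. They are therefore independent, with a law that is the same for both inputs. For $j<i$, the covariance $\E x_ix_j$ equals $\pm1/16$ if $i-j=m$ and vanishes otherwise. Thus $\E y_i(t)=\pm te^{-m}/16$ for $i>m$, and at $t=1/10$ the two values differ by $e^{-m}/80$.
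\end{proof}

\end{document}
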